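\documentclass[a4paper,UKenglish]{lipics-v2021}

\usepackage{mathtools}
\hideLIPIcs
\nolinenumbers

\title{Simpler pigeonhole proofs without new variables}
\author{Claude}{}{}{}{}
\date{Autonomous unpublished manuscript}
\authorrunning{Claude}
\Copyright{Claude}
\keywords{Interference, Substitution redundancy, Pigeonhole principle, Symmetry}
\ccsdesc{Theory of computation~Proof complexity}

\newcommand{\restr}[2]{#1|_{#2}}
\newcommand{\Set}[1]{\left\{#1\right\}}
\newcommand{\Cla}[1]{\left[#1\right]}
\newcommand{\comp}{\overline}

\begin{document}

\maketitle

\begin{abstract}
Rebola-Pardo showed that the pigeonhole formula with $n$ pigeons and $n-1$ holes can be refuted without new variables
by $O(n^2)$ instructions of weak substitution redundancy (WSR). We give a simpler refutation in the same proof system.
It repeats a single move, which replaces a pigeon clause by a prefix of itself, and ends with one run of unit propagation.
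No auxiliary clauses are introduced. Since the move halves a range of holes, the number of instructions
also drops to at most $n\lceil\log_2 n\rceil$. The total size, witnesses included, remains $O(n^3)$ literals.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A certificate of unsatisfiability can be much shorter if it is allowed to argue without loss of generality.
Interference-based proof systems provide this ability: they admit clauses that do not follow from the formula,
as long as a \emph{witness} explains how to repair the models that those clauses exclude.
The customary test for such a system is the pigeonhole formula $\Pi_n$, which asserts that $n$ pigeons fit into $n-1$ holes.
Its resolution refutations are exponentially long~\cite{Haken85}, while definitions of new variables make
polynomial length possible~\cite{Cook76}.

\paragraph*{Pigeonhole proofs without new variables}

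Heule, Kiesl and Biere refuted $\Pi_n$ over its own variables with $O(n^3)$ instructions of propagation
redundancy~\cite{HeuleKB17}. Buss and Thapen generalized the witnesses of that system to substitutions,
obtaining substitution redundancy (SR)~\cite{BussT21}. Rebola-Pardo relaxed SR further to
\emph{weak substitution redundancy} (WSR), and showed that $\Pi_n$ has a WSR refutation with $O(n^2)$ instructions
and no new variables~\cite[Section~5.1]{Rebola23}. This is the title result of that paper, and the one we reprove.

The pigeonhole formula has since been treated within SR by Codel, Avigad and Heule~\cite{CodelAH24}.
A refutation of quadratic length also follows from the \emph{orbitopal fixing} of Anders, Codel and Heule~\cite{AndersCH26},
which adapts a technique from integer programming~\cite{KaibelPP11}.

\paragraph*{Unit clauses and wide clauses}

The refutations in~\cite{Rebola23,AndersCH26} swap two pigeons or two holes in order to ban one pigeon from one hole.
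Each ban is recorded as a unit clause. There are quadratically many of these, and each of them is
an additional obligation for later witnesses while it stays in the formula.

Yet the bans only serve to shorten the wide clauses that list the holes available to each pigeon.
We shorten those clauses directly. If a pigeon sits in a range of interchangeable holes,
we may assume that it sits in the first half of the range, since reversing the range would put it there.
We call this move a \emph{fold}. It is a single WSR instruction.

\paragraph*{Contributions}

Section~\ref{sec:folding} justifies folds, and Section~\ref{ssc:refutation} uses them to refute $\Pi_n$ in WSR
without new variables. Until the last instruction, the formula consists of the original hole clauses and one clause per pigeon,
and every witness is a symmetry of it. The refutation has at most $n\lceil\log_2 n\rceil$ instructions,
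which implies the bound of~\cite{Rebola23}. We know of no earlier WSR refutation of $\Pi_n$ with subquadratically many instructions.
Section~\ref{ssc:comparison} compares the arguments and identifies the ingredients that come from earlier work.

No result from the literature is used in our proofs. In particular, Section~\ref{ssc:wsr} includes a proof
of the soundness theorem for WSR.

\section{Preliminaries}
\label{sec:prelim}

Our notation follows~\cite{Rebola23}. A \emph{clause} $\Cla{l_1\dots l_r}$ is a set of literals with no complementary pair,
read as a disjunction. A \emph{formula} is a finite set of clauses. We write $C\vee D$ for the union of two clauses,
and call it a \emph{tautology} if it contains a complementary pair. The conjunction of the complements of the literals
in $C$ is $\comp C$.

A clause $C$ is a \emph{RUP clause} over $F$ if unit propagation on $F$, started from $\comp C$, falsifies some
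clause~\cite{GoldbergN03}. Every model of $F$ then satisfies $C$. A clause that contains a member of $F$
is a RUP clause over $F$, with no propagation required.

A \emph{substitution} $\sigma$ sends each variable to a literal or to one of the constants $\top,\bot$,
and moves only finitely many variables. It extends to literals by $\sigma(\comp x)=\comp{\sigma(x)}$.
It \emph{trivializes} a clause $D$ if $\sigma(D)$ contains $\top$ or a complementary pair.
Otherwise, $\restr{D}{\sigma}$ denotes the clause $\sigma(D)\setminus\Set{\bot}$.
For a truth assignment $I$, the assignment $I\circ\sigma$ gives each variable $x$ the value of $\sigma(x)$ under $I$.
A \emph{symmetry} of $F$ is a permutation $\sigma$ of its variables such that $\restr{D}{\sigma}\in F$ for all $D\in F$.

\subsection{Weak substitution redundancy}
\label{ssc:wsr}

\begin{definition}[\cite{Rebola23}]
\label{def:wsr}
Let $F$ be a formula, $\Delta\subseteq F$, and $\sigma$ a substitution. We call $C$ a \emph{WSR clause over $F$ upon $\sigma$
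modulo $\Delta$} if every $D\in(F\setminus\Delta)\cup\Set{C}$ meets one of these conditions:
\begin{alphaenumerate}
    \item $D$ is trivialized by $\sigma$;
    \item $\comp C\models\restr{D}{\sigma}$, that is, $C\vee\restr{D}{\sigma}$ is a tautology;
    \item $C\vee\restr{D}{\sigma}$ is a RUP clause over $F$.
\end{alphaenumerate}
\end{definition}

In that case the instruction $\textbf{w: }C,\,\sigma\setminus\Delta$ is \emph{valid}, and it turns $F$ into
$(F\setminus\Delta)\cup\Set{C}$. A \emph{WSR refutation} of $F$ is a list of valid instructions leading from $F$ to a formula
that contains the empty clause $\Cla{\,}$. It is \emph{without new variables} if its clauses and witnesses
mention only variables of $F$.

Only unsatisfiable formulas have refutations, by the following theorem. It is stated in~\cite{Rebola23} as the entailment
$F\models\nabla(\sigma:=\comp C).\,((F\setminus\Delta)\cup\Set{C})$ of mutation logic, which we spell out.
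The proof is the usual one for redundancy rules~\cite{BussT21,GochtN21,Rebola23}.

\begin{theorem}
\label{thm:sound}
Let $C$ be a WSR clause over $F$ upon $\sigma$ modulo $\Delta$, and let $I\models F$. Put $I'=I$ if $I\models C$,
and $I'=I\circ\sigma$ otherwise. Then $I'\models(F\setminus\Delta)\cup\Set{C}$.
\end{theorem}
\begin{proof}
Only the case $I\not\models C$ needs an argument. Take $D\in(F\setminus\Delta)\cup\Set{C}$.
Under~(a), every assignment makes some element of $\sigma(D)$ true. Under~(b) or~(c), $I$ satisfies
$C\vee\restr{D}{\sigma}$, hence $\restr{D}{\sigma}$. In all cases $I\circ\sigma\models D$.
\end{proof}

\section{Folding a clause}
\label{sec:folding}

A clause may be replaced by a part of itself whenever a symmetric copy of that part covers the rest.

\begin{lemma}
\label{lem:fold}
Let $\sigma$ be a symmetry of $F$, let $E\in F$, and let $C$ be a clause with $C\vee\restr{C}{\sigma}=E$.
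Then $C$ is a WSR clause over $F$ upon $\sigma$ modulo $\Set{E}$.
\end{lemma}
\begin{proof}
For every $D\in F\cup\Set{C}$, the disjunction $C\vee\restr{D}{\sigma}$ contains a member of $F$: it contains
$\restr{D}{\sigma}$ if $D\in F$, and $E$ if $D=C$. So it is a tautology or a RUP clause over $F$.
\end{proof}

\section{A simpler proof of the pigeonhole problem}
\label{sec:php}

For $1\le i\le n$ and $1\le j<n$, let the variable $p_{i,j}$ say that pigeon $i$ occupies hole $j$.
The \emph{pigeon clauses} $A_{i,a}$ and the set $P$ of \emph{hole clauses} are
\begin{align*}
    A_{i,a}&=\Cla{p_{i,1}\dots p_{i,a}}, &
    P&=\Set{\Cla{\comp{p_{i,j}}\;\comp{p_{k,j}}}\mid 1\le i<k\le n,\ 1\le j<n}.
\end{align*}
The pigeonhole formula is $\Pi_n=P\cup\Set{A_{i,n-1}\mid 1\le i\le n}$, the same formula as in~\cite{Rebola23}.
Since $\Pi_1$ already contains the empty clause, it is refuted by the empty list.

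\subsection{The refutation}
\label{ssc:refutation}

We confine each pigeon $i<n$ in turn to the first $i$ holes. The witness $\rho_{i,a}$ reverses the order of the holes
$i,\dots,a$:
\begin{equation*}
    \rho_{i,a}=\Set{p_{k,j}\mapsto p_{k,i+a-j}\mid 1\le k\le n,\ i\le j\le a}.
\end{equation*}
Figure~\ref{fig:php} shows the whole refutation.

\begin{figure}[ht]
\caption{The instructions refuting $\Pi_n$ for $n\ge2$. The last witness is the identity.}
\label{fig:php}
\centering
\begin{tabular}{l}
    for $i=1,\dots,n-1$:\\
    \qquad $a\gets n-1$\\
    \qquad while $a>i$:\\
    \qquad\qquad $b\gets\lfloor(i+a)/2\rfloor$\\
    \qquad\qquad $\textbf{w: }A_{i,b},\,\rho_{i,a}\setminus\Set{A_{i,a}}$\\
    \qquad\qquad $a\gets b$\\
    $\textbf{w: }\Cla{\,},\,\mathrm{id}\setminus\emptyset$
\end{tabular}
\end{figure}

\begin{theorem}
\label{thm:php}
For every $n\ge2$, Figure~\ref{fig:php} gives a WSR refutation of $\Pi_n$ without new variables. Its number of instructions is
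\begin{equation*}
    1+\sum_{i=1}^{n-1}\lceil\log_2(n-i)\rceil\;\le\; n\lceil\log_2 n\rceil.
\end{equation*}
\end{theorem}
\begin{proof}
When the loop is about to replace $A_{i,a}$ by $A_{i,b}$, the formula is
\begin{equation*}
    P\cup\Set{A_{k,k}\mid k<i}\cup\Set{A_{i,a}}\cup\Set{A_{k,n-1}\mid k>i}.
\end{equation*}
The reversal $\rho_{i,a}$ is a symmetry of it: $P$ treats all holes alike, and each pigeon clause present mentions
all of the holes $i,\dots,a$ or none of them. The reversal sends the holes $i,\dots,b$ onto $i+a-b,\dots,a$,
and $i+a-b\le b+1$. Therefore
\begin{equation*}
    A_{i,b}\vee\restr{A_{i,b}}{\rho_{i,a}}=A_{i,a},
\end{equation*}
and the instruction is valid by Lemma~\ref{lem:fold}. It reduces the length $w=a-i+1$ of the range to $\lceil w/2\rceil$.
As $w$ starts at $n-i$, pigeon $i$ reaches $A_{i,i}$ after $\lceil\log_2(n-i)\rceil$ instructions.

After the loops, the pigeon clauses are $A_{1,1},\dots,A_{n-1,n-1}$ and $A_{n,n-1}$. Unit propagation now goes through
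$k=1,\dots,n$. Once $p_{j,j}$ is true for all $j<k$, the hole clauses make $p_{k,j}$ false for all $j<k$.
If $k<n$, then $A_{k,k}$ makes $p_{k,k}$ true. If $k=n$, then $A_{n,n-1}$ is falsified.
So $\Cla{\,}$ is a RUP clause, as is every member of the formula, and the last instruction is valid.
\end{proof}

\begin{example}
For five pigeons there are five folds:
\begin{center}
\begin{tabular}{lll}
    deleted clause & holes exchanged & introduced clause\\
    \hline
    $\Cla{p_{1,1}\,p_{1,2}\,p_{1,3}\,p_{1,4}}$ & $1\leftrightarrow4$, $2\leftrightarrow3$ & $\Cla{p_{1,1}\,p_{1,2}}$\\
    $\Cla{p_{1,1}\,p_{1,2}}$ & $1\leftrightarrow2$ & $\Cla{p_{1,1}}$\\
    $\Cla{p_{2,1}\,p_{2,2}\,p_{2,3}\,p_{2,4}}$ & $2\leftrightarrow4$ & $\Cla{p_{2,1}\,p_{2,2}\,p_{2,3}}$\\
    $\Cla{p_{2,1}\,p_{2,2}\,p_{2,3}}$ & $2\leftrightarrow3$ & $\Cla{p_{2,1}\,p_{2,2}}$\\
    $\Cla{p_{3,1}\,p_{3,2}\,p_{3,3}\,p_{3,4}}$ & $3\leftrightarrow4$ & $\Cla{p_{3,1}\,p_{3,2}\,p_{3,3}}$
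\end{tabular}
\end{center}
Propagation then seats the first four pigeons in holes $1,2,3,4$ and leaves no hole for the fifth.
This makes $6$ instructions, against the $n(n-1)=20$ of~\cite{Rebola23}. For $n=100$ the counts are $567$ and $9900$.
\end{example}

\subsection{Comparison with earlier proofs}
\label{ssc:comparison}

\paragraph*{Steps that disappear}

The refutation in~\cite{Rebola23} reduces $\Pi_n$ to $\Pi_{n-1}$ and recurses. Each round first derives unit clauses by swapping pigeons,
where every swap must also respect the units derived before it. It then resolves the units with the pigeon clauses,
discarding the units and the clauses that do not belong to $\Pi_{n-1}$.
A fold produces a shorter pigeon clause at once. The unit clauses, their invariance check, the resolution phase
and the reconstruction of $\Pi_{n-1}$ are all gone.

Orbitopal fixing~\cite[Theorem~1]{AndersCH26}, which applies to a wider class of formulas, has no resolution phase either.
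Its witnesses, however, are swaps in which two variables are overwritten by constants, so they are not symmetries.
Their verification has three cases: earlier units, clauses that avoid the two variables, and clauses that contain them.
The last case uses that the literals of a pigeon clause occur in no other clause.
With plain swaps, which WSR permits, that case could be avoided. One would still have to maintain a growing triangle of
$\Theta(n^2)$ units and show that each swap permutes it. In Theorem~\ref{thm:php} there is nothing to maintain besides
the $n$ pigeon clauses, and each witness fixes every one of them.

\paragraph*{Ingredients from earlier work}

Restricting the $i$-th object to the first $i$ of several interchangeable values is a standard way to break symmetry,
familiar from graph colouring. Up to numbering, it is the triangle that~\cite{AndersCH26} describes by unit clauses.
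The calculation in Lemma~\ref{lem:fold} is the one that~\cite{Rebola23} performs with a binary hole clause in the role of $E$,
and~\cite{AndersCH26} also notes that a symmetric witness leaves only the new clause to be checked.
The \emph{clausal fixing} rule~\cite[Theorem~2]{AndersCH26} reduces a clause of $k$ symmetric literals to a unit in $k$ steps,
by way of auxiliary binary clauses. Gaevoy~\cite{Gaevoy26} halves the set of holes in a different setting,
to refute the binary pigeonhole formula in $O(n^2)$ steps of resolution with symmetries.
What we add is to take the pigeon clause itself as $E$, with a reversal as the witness.

\paragraph*{Size and strength}

Fewer instructions do not mean fewer symbols here. A fold from $A_{i,a}$ to $A_{i,b}$ moves $2n(a-b)$ variables,
and the differences $a-b$ add up to $\binom{n-1}{2}$. Our witnesses thus have $n(n-1)(n-2)$ entries altogether,
and the clauses contribute $O(n^2\log n)$ literals. The total is $\Theta(n^3)$, as it is for the refutation
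in~\cite{Rebola23} and for $\Pi_n$ itself.

Like the refutation in~\cite{Rebola23}, ours relies on the fact that a WSR witness need not trivialize the introduced clause.
It is therefore not an SR refutation under the strict definition recalled there.
The other feature of WSR, the set $\Delta$, is only a convenience. Every deleted clause contains a clause that is still present,
and so does its image under a later witness. Hence all instructions remain valid with $\Delta=\emptyset$,
and the refutation is then also accepted by the more liberal SR rule of~\cite[Definition~1]{AndersCH26}.

\section{Conclusion}
\label{sec:conclusion}

The pigeonhole formula can be refuted in WSR by folding its pigeon clauses until unit propagation finds a conflict.
Each fold rests on two facts: reversing a range of holes preserves the formula, and half of a range covers the whole
together with its mirror image. This removes the auxiliary clauses of the earlier refutations
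and lowers the number of instructions from $O(n^2)$ to $O(n\log n)$, still without new variables.

\begin{thebibliography}{11}

\bibitem{AndersCH26}
Markus Anders, Cayden Codel, and Marijn J.~H. Heule.
\newblock Orbitopal fixing in {SAT}.
\newblock arXiv:2601.16855, 2026.

\bibitem{BussT21}
Sam Buss and Neil Thapen.
\newblock {DRAT} and propagation redundancy proofs without new variables.
\newblock {\em Log. Methods Comput. Sci.}, 17(2):12:1--12:31, 2021.

\bibitem{CodelAH24}
Cayden~R. Codel, Jeremy Avigad, and Marijn J.~H. Heule.
\newblock Verified substitution redundancy checking.
\newblock In {\em FMCAD 2024}, pages 186--196. TU Wien Academic Press, 2024.

\bibitem{Cook76}
Stephen~A. Cook.
\newblock A short proof of the pigeon hole principle using extended resolution.
\newblock {\em SIGACT News}, 8(4):28--32, 1976.

\bibitem{Gaevoy26}
Nikita Gaevoy.
\newblock The power of small symmetries.
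\newblock arXiv:2606.25895, 2026.

\bibitem{GochtN21}
Stephan Gocht and Jakob Nordstr{\"o}m.
\newblock Certifying parity reasoning efficiently using pseudo-{B}oolean proofs.
\newblock In {\em AAAI 2021}, pages 3768--3777. AAAI Press, 2021.

\bibitem{GoldbergN03}
Evguenii~I. Goldberg and Yakov Novikov.
\newblock Verification of proofs of unsatisfiability for {CNF} formulas.
\newblock In {\em DATE 2003}, pages 10886--10891. IEEE Computer Society, 2003.

\bibitem{Haken85}
Armin Haken.
\newblock The intractability of resolution.
\newblock {\em Theor. Comput. Sci.}, 39:297--308, 1985.

\bibitem{HeuleKB17}
Marijn J.~H. Heule, Benjamin Kiesl, and Armin Biere.
\newblock Short proofs without new variables.
\newblock In {\em CADE 26}, volume 10395 of {\em LNCS}, pages 130--147. Springer, 2017.

\bibitem{KaibelPP11}
Volker Kaibel, Matthias Peinhardt, and Marc~E. Pfetsch.
\newblock Orbitopal fixing.
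\newblock {\em Discrete Optim.}, 8(4):595--610, 2011.

\bibitem{Rebola23}
Adri{\'a}n Rebola-Pardo.
\newblock Even shorter proofs without new variables.
\newblock In {\em SAT 2023}, LIPIcs, article 22, 2023.
\newblock doi:10.4230/LIPIcs.SAT.2023.22, arXiv:2307.12098.

\end{thebibliography}

\end{document}
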